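\documentclass[11pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Est}{\mathrm{Est}}

\begin{document}
\title[Quantum optimal transport in matrix multiplication time]
{Quantum multi-partite optimal transport in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum optimal transport with $d$ marginals of order $n$ is a semidefinite program with a cost matrix of order $n^d$. Friedland showed that an interior point method finds its value in $n^{7d/2}$ operations, up to a logarithmic factor. The general solver of Song and Zhang gives the exponent $\max(9d/4,2d+3)$. We give a randomized interior point method with exponent $9d/4$ for every $d\ge4$, which is the exponent of a single product of two matrices of order $n^d$. For $d=3$ the exponent is $57/8$. The cost is linear in the logarithm of the inverse precision, and the marginals may be singular. The method relaxes the dual problem by a Gaussian average of a trace polynomial. Our main estimate shows that the Hessian of this polynomial at one Gaussian sample is not much larger in norm than its mean.
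\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Quantum multi-partite optimal transport}
Fix an integer $d\ge2$ and put $N=n^d$. We write $\rH_n$ for the Hermitian matrices of order $n$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. For $X\in\rH_n$, let $X^{(i)}\in\rH_N$ act as $X$ on the $i$-th factor of $(\C^n)^{\otimes d}$ and as the identity on the others.

Let $R=(\rho_1,\ldots,\rho_d)$ be density matrices of order $n$. A coupling of $R$ is a matrix $\rho\succeq0$ in $\rH_N$ whose $i$-th marginal, the partial trace over all factors but the $i$-th, is $\rho_i$ for each $i$. The set of couplings is $\Gamma(R)$. The quantum multi-partite optimal transport problem with cost $C\in\rH_N$ is
\begin{equation}\label{qot}
\kappa(C,R)=\min_{\rho\in\Gamma(R)}\tr C\rho .
\end{equation}
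Its dual \cite{CEFZ,Fri} asks for the supremum of $\sum_i\tr\rho_iX_i$ subject to
\[
C(X_1,\ldots,X_d):=C-\sum_{i=1}^dX_i^{(i)}\succeq0 .
\]
The dual has only $m=d(n^2-1)+1$ independent variables.

\subsection{Known complexity bounds}
Let $\omega(a)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^a$ matrix, and let $\omega=\omega(1)$. The bound $\omega\le9/4$ of \cite{OAI} was extended by Uznanski \cite{Uzn}, see also \cite{ABZ}, to
\begin{equation}\label{rect}
\omega(a)=2\quad(0\le a\le\tfrac12),\qquad
\omega(a)\le1+a+\frac1{4a}\quad(a\ge\tfrac12).
\end{equation}

Friedland \cite[Theorems 4.5 and 5.5]{Fri} applied the interior point method (IPM) to the dual problem with the barrier $-\log\det C(X_1,\ldots,X_d)$. For positive definite marginals he obtains $\kappa(C,R)$ within $\delta$ in $O(n^{d/2}\log(n^dr/\delta))$ steps and $O(n^{7d/2}\log(n^dr/\delta))$ operations. Here $r$ depends on $\|C\|$ and is inversely proportional to $\prod_i\lambda_{\min}(\rho_i)$. If the inverse and the Hessian in each step are formed by fast matrix multiplication, the exponent becomes $11d/4$.

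The fastest general solvers that we know in this range are due to Song and Zhang. They improve on the cutting plane method \cite{JLSW} and on the IPM of \cite{JKLPS}. In \cite{SZa} they extend the Lee--Sidford barrier \cite{LS} to semidefinite programs and obtain the cost $N^{\omega+o(1)}+N^2m^{3/2+o(1)}$, up to polylogarithmic factors. For \eqref{qot} this reaches $N^{9/4}$ when $d\ge12$. In \cite{SZb} they obtain $N^{313/108+o(1)}$ for sparse programs with $\Theta(N)$ constraints, which applies to \eqref{qot} after padding.

\subsection{Our contribution}
We count operations as explained in Appendix \ref{sec:ops}.

\begin{theorem}\label{main}
Fix $d\ge2$ and $\zeta>0$, and put
\[
e(d)=\max\Big\{d\omega,\ 1+d\,\omega\big(\tfrac2d\big),\ 1+d\,\omega\big(1-\tfrac2d\big)\Big\}.
\]
There is a randomized IPM with the following property. Given $C\in\rH_N$, arbitrary density matrices $\rho_1,\ldots,\rho_d$ and $\delta>0$, it returns $X_1,\ldots,X_d\in\rH_n$ such that, with probability at least $1-1/N$,
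\[
C(X_1,\ldots,X_d)\succeq0,\qquad
\kappa(C,R)-\delta\le\sum_{i=1}^d\tr\rho_iX_i\le\kappa(C,R).
\]
It makes $O\big(n^{1+\zeta}\log(2+\|C\|/\delta)\big)$ steps, and its arithmetic complexity is
\[
O\big(n^{e(d)+\zeta}\log(2+\|C\|/\delta)\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
We have $e(d)\le9d/4$ for all $d\ge4$. Furthermore, $e(3)\le57/8$ and $e(2)\le11/2$.
\end{corollary}
\begin{proof}
Let $d\ge4$. By \eqref{rect}, $1+d\,\omega(2/d)=2d+1\le9d/4$. For $a=1-2/d\in[\frac12,1]$ we have
\[
\frac1d+\omega(a)\le\frac32+\frac a2+\frac1{4a}\le\frac94 .
\]
For $d=3$ use $\omega(2/3)\le49/24$, and for $d=2$ use $\omega\le9/4$.
\end{proof}

The exponents of $n$ compare as follows.
\begin{center}\small
\begin{tabular}{l|cccccc}
$d$&2&3&4&5&$6,\ldots,11$&$\ge12$\\\hline
\cite{Fri}&7&10.5&14&17.5&$7d/2$&$7d/2$\\
\cite{Fri}, fast multiplication&5.5&8.25&11&13.75&$11d/4$&$11d/4$\\
\cite{SZa,SZb}&5.796&8.694&11&13&$2d+3$&$9d/4$\\
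Corollary \ref{cor}&5.5&7.125&9&11.25&$9d/4$&$9d/4$
\end{tabular}
\end{center}
The exponent thus drops for every $d\ge3$ for which it was not already $9d/4$. An exponent below $9d/4$ would carry over to the computation of the least eigenvalue of an arbitrary Hermitian matrix of order $N$, by Proposition \ref{eig}. For $d=2$ and $d\ge12$ we only match the best exponent in the table. For all $d$ the bound has a single logarithm and does not depend on the marginals. Unlike the solvers of \cite{SZa,SZb}, our method does not return a primal matrix.

Like the method of \cite{SZa}, ours makes about $\sqrt m$ steps. A step costs about $mN^2$ there. Here, apart from the updates of a preconditioner, it costs about one product of an $N\times N$ matrix and an $N\times m$ matrix. The barrier of \cite{SZa} is built from the sum of the squares of the $m$ normalized constraint matrices. We use instead one Gaussian combination of these matrices, with matrix coefficients of bounded order. It can be applied to a vector at the cost of $O(1)$ dense matrix-vector products. Lemma \ref{key}, the main new estimate, controls the noise that this introduces.

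Several other ingredients are borrowed. The relaxation follows \cite{LS,SZa} in attaching an ellipsoid to each point, and the exponential curves in Proposition \ref{deriv} are also used in \cite{SZa}. Normalizing an ellipsoid by a Gaussian average is the idea of the $\ell$-position \cite{FT}. We correct the residual along the gradient of a potential, as in \cite{LS,CLS}. The trace estimator is a form of Hutch++ \cite{MMMW}. The damped recursion \eqref{rec} is adapted from \cite{CO,DM}, and coupled increments of the gradient also appear in \cite{SZa}. Low rank updates of the slack matrix come from \cite{JKLPS}, and their dyadic schedule from \cite{LV}.

\subsection{Outline of the paper}
Section \ref{sec:box} replaces the dual problem by a bounded one. Section \ref{sec:gauss} introduces the Gaussian relaxation and bounds its derivatives. Section \ref{sec:ipm} describes the IPM, assuming that approximate gradients are given. Section \ref{sec:cost} computes these gradients and proves Theorem \ref{main}. The two appendices state the standard facts that we use.

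\section{A bounded form of the dual problem}\label{sec:box}
\subsection{Conventions}
The case $C=0$ is trivial. Dividing $C$ and $\delta$ by $\|C\|_F$, we may assume that $\|C\|\le1$ and $\delta\le1$. This adds at most $\log N$ to the logarithm in Theorem \ref{main}.

Fix an integer $q$ larger than a suitable absolute constant, and put $\Lambda=N^{1/q}$. Constants in $O(\cdot)$ and $\asymp$ depend only on $d$, $q$ and any subscript shown. Unless stated otherwise, $n$ is large in terms of $d$ and $q$.

We write $a\lesssim b$ if $a=O(\Lambda^cb)$ with an \emph{absolute} constant $c$, in particular one that does not depend on $q$. For a random variable $X\ge0$, the relation $X\lesssim b$ means that $\|X\|_{L^p}=O_p(\Lambda^cb)$ for all $p\ge1$, with one absolute $c$. By H\"older's inequality, two such relations can be multiplied. A quantity is \emph{negligible} if it is $O_p(N^{-p})$ for every $p$. An event is \emph{rare} if its probability is negligible. Facts (A1)--(A5) are stated in Appendix \ref{sec:prob}.

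\subsection{The bounded problem}
Let $E_1,\ldots,E_m$ consist of $I_N$ and the matrices $X^{(i)}$, where $1\le i\le d$ and $X$ runs over the $n^2-1$ generalized Gell-Mann matrices, scaled so that $\tr X^2=n$. Then $\tr E_kE_l=N\delta_{kl}$ and $\sum_kE_k^2=mI$. Put $b_k=\tr E_k(\rho_1\otimes\cdots\otimes\rho_d)$, so that $|b|^2\le m$.

Let $M=\max\big(N^{10},(16d/\delta)^2\big)$. Let $A_k$ and $S_0$ be the real symmetric matrices of order $4N$ that represent $E_k\oplus(-E_k)$ and $(I+C/M)\oplus I$. Define
\[
A(y)=\sum_ky_kA_k,\quad S(y)=S_0-A(y),\quad
\opt=\max\{b^\top y:S(y)\succeq0\}.
\]
Note that
\begin{equation}\label{Aprop}
\tr A_k=0,\quad\tr A_kA_l=4N\delta_{kl},\quad\sum_kA_k^2=mI,\quad m\le4N .
\end{equation}

\begin{lemma}\label{box}
\begin{enumerate}[(a)]
\item Let $S(y)\succeq0$, and write $M(\sum_ky_kE_k-I)=\sum_iX_i^{(i)}$. Then $C(X_1,\ldots,X_d)\succeq0$ and $\sum_i\tr\rho_iX_i=M(b^\top y-1)\le\kappa(C,R)$.
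\item $\kappa(C,R)\le M(\opt-1)+\delta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use the first block of $S(y)$ and weak duality.

(b) As $S(0)\succ0$, semidefinite duality gives $Z_1,Z_2\succeq0$ in $\rH_N$ such that $Z_1-Z_2$ has the marginals $\rho_i$ and $\opt=\tr(I+C/M)Z_1+\tr Z_2$. Put $\tau=\tr Z_2$. Then $\tr Z_1=1+\tau$ and
\[
\tr CZ_1+2M\tau=M(\opt-1)\le1 .
\]
Hence $\tau\le2/M$. The marginals $\sigma_i$ of $Z_1$ satisfy $\sigma_i\succeq\rho_i$ and $\tr(\sigma_i-\rho_i)=\tau$.

We round $Z_1$ to a coupling by a matrix version of the procedure of \cite{AWR}. Put $T_i=\rho_i^{1/2}\sigma_i^{-1/2}$, with the inverse taken on the range, and $T=\otimes_iT_i$. The $T_i$ are contractions, so $Z=TZ_1T^*$ has marginals $\rho_i'\preceq T_i\sigma_iT_i^*=\rho_i$. Recall the Powers--St\o rmer inequality $\|\sigma^{1/2}-\rho^{1/2}\|_F^2\le\|\sigma-\rho\|_1$ \cite{PS}. Telescoping gives
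\[
\|(I-T)Z_1^{1/2}\|_F\le\sum_i\|(I-T_i)\sigma_i^{1/2}\|_F
=\sum_i\|\sigma_i^{1/2}-\rho_i^{1/2}\|_F\le d\sqrt\tau .
\]
Therefore $\|Z-Z_1\|_1\le2d\sqrt{\tau(1+\tau)}\le4d/\sqrt M$. The same bound holds for $\epsilon=1-\tr Z\ge0$. The matrix $Z+\epsilon^{1-d}\otimes_i(\rho_i-\rho_i')$, read as $Z$ if $\epsilon=0$, is a coupling. Its cost is at most $\tr CZ_1+8d/\sqrt M$.
\end{proof}

\section{A Gaussian relaxation of the dual problem}\label{sec:gauss}
\subsection{The relaxation and its gradient}
Let $K=2q^2$. Consider the complete bipartite graph with sides $\{1,\ldots,K\}$ and $\{K+1,\ldots,2K\}$. To an edge $\{a,a'\}$ with $a<a'$ attach the two Hermitian matrices
\[
|a\rangle\langle a'|+|a'\rangle\langle a|,\qquad
\bi\,|a\rangle\langle a'|-\bi\,|a'\rangle\langle a|
\]
of order $2K$. List all these matrices as $J_e$, $e\in\cE$. Then $J_e^2\preceq I$ and $\sum_eJ_e^2=2KI$.

A \emph{state} is a pair $(y,B)$ with $S(y)\succ0$ and $B\in\R^{m\times m}$ invertible. A \emph{frame} is a real matrix $U$ with $U^\top S(y)U=I$. For $v\in\R^m$ put
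\[
\Delta(v)=U^\top A(Bv)U=\sum_kv_k\Delta_k,\qquad
\Sigma=\sum_k\Delta_k^2,\qquad\Delta^*(X)=(\tr X\Delta_k)_{k=1}^m .
\]
Let $g=(g_e)_{e\in\cE}$ consist of independent standard Gaussian vectors in $\R^m$. Define
\begin{gather*}
G=G(g)=\sum_eJ_e\otimes\Delta(g_e),\qquad
\lambda=\Lambda^{12}m/N,\qquad\phi(x)=x^{2q}+\lambda x^2,\\
u(g)=\tr\phi(G(g)),\qquad f(y,B)=\E u(g)-\lambda\log\det S(y).
\end{gather*}
Two frames differ by an orthogonal factor, so $u$ and $f$ do not depend on the frame. We shall follow approximate critical points of $f(y,B)-\log|\det B|-tb^\top y$ as $t$ grows.

In products with $G$, a matrix $X$ of order $4N$ stands for $I_{2K}\otimes X$. The symbol $\tr_0$ denotes the real part of the sum of the $2K$ diagonal blocks. For $D\in\R^{m\times m}$ write $Dg=(Dg_e)_e$. Near a given state we use the function $F(v,D)=f(y+Bv,B(I+D))$, and we give $(v,D)$ the Euclidean norm. Put $T=(I-\Delta(v))^{-1}$ and $G'=T\,G((I+D)g)$. Since $UT^{1/2}$ is a frame at $y+Bv$,
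\begin{equation}\label{F}
\begin{aligned}
&F(v,D)=\E\tr\phi(G')+\lambda\log\det T+\mathrm{const},\\
&\nabla_vF(v,D)=\Delta^*(\E Y_{v,D}),\qquad
Y_{v,D}=\tr_0\big(G'\phi'(G')T\big)+\lambda T .
\end{aligned}
\end{equation}
The matrix $Y_{v,D}$ is symmetric. Put $Y=Y_{0,0}\succ0$ and $W=\E Y$. The two parts of the gradient of $F$ at $0$ are
\begin{equation}\label{grad}
\gamma=\Delta^*(W),\qquad
H=\sum_e\E\,(\nabla_eu)\,g_e^\top=\sum_e\E\,\nabla_e^2u .
\end{equation}
Here $\nabla_e$ differentiates in $g_e$, and the last equality is Gaussian integration by parts. In particular, $H$ is symmetric and $\tr H=\E\tr G\phi'(G)$. We call the state \emph{regular} if $\frac12I\preceq H\preceq2I$.

\subsection{The Hessian at a single sample}
Put $V=G^{2q-2}+\lambda I$. Define the real symmetric matrix $L=L(g)\succeq0$ of order $m$ by
\[
v^\top Lv=\tr V\Delta(v)^2 .
\]
For a direction $h=(h_e)_e$ and $X=G(h)$ we have
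\begin{equation}\label{hess}
\nabla^2u[h,h]=2q\sum_{j=0}^{2q-2}\tr G^jXG^{2q-2-j}X+2\lambda\tr X^2 .
\end{equation}
The homogeneous polynomial $\sum_jx^jz^{2q-2-j}$ is positive on $\R^2\setminus\{0\}$, so it is comparable to $x^{2q-2}+z^{2q-2}$. Writing \eqref{hess} in an eigenbasis of $G$ and using the two properties of the $J_e$, we obtain
\begin{equation}\label{comp}
\nabla^2u[h,h]\asymp\tr VG(h)^2=O\Big(\sum_eh_e^\top Lh_e\Big),\qquad H\asymp\E L .
\end{equation}
Thus $u$ is convex, and $\|\E L\|=O(1)$ at a regular state. The next lemma extends this bound to test vectors that depend on $g$.

\begin{lemma}\label{key}
At a regular state, every polynomial map $g\mapsto w(g)\in\R^m$ of degree $r<K$ satisfies $\E\,w^\top Lw=O(\E|w|^2)$.
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=0$ is \eqref{comp}. Let $r\ge1$. Expand $w$ in Hermite polynomials, and group the terms according to their degrees in the vectors $g_e$. There are $O(1)$ groups, and they are orthogonal. As $L\succeq0$, it suffices to treat one group, of total degree $r$. Then $w$ depends only on the $g_e$ with $e\in\cE_0$, where $|\cE_0|\le r$. By (A2), $\sum_j\partial_j^*\partial_jw=rw$. In this proof $i,j,k$ run over all scalar coordinates of $g$.

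Fix a vertex $a$. Since $r<K$, some vertex $a'$ on the other side lies on no edge of $\cE_0$. Let $e_0$ index the real matrix of the edge $\{a,a'\}$. Let $\tilde w$ be the vector field on $(\R^m)^\cE$ whose component $e_0$ is $w$ and whose other components vanish. Define
\[
\Xi_{ij}=\partial_j\tilde w_i-\partial_i\tilde w_j,\qquad
h_i=\sum_j\partial_j^*\Xi_{ij}.
\]
As $w$ does not depend on $g_{e_0}$, we have $h_{e_0}=rw$. Also $h_e=0$ for $e\notin\cE_0\cup\{e_0\}$. So the only nonzero block in block column $a'$ of $G(h)$ is $r\Delta(w)$, in row $a$. Keeping only the block $(a',a')$ of $G(h)VG(h)$ gives
\begin{equation}\label{block}
\tr V_{aa}\Delta(w)^2\le\tr VG(h)^2=O\big(\nabla^2u[h,h]\big).
\end{equation}

Now integrate by parts. The third derivatives of $u$ cancel, because $\Xi$ is skew symmetric:
\begin{equation}\label{ibp}
\E\,\nabla^2u[h,h]=\sum_{i,j,k}\E\,\Xi_{ij}\,\partial_j\big(h_k\,\partial_i\partial_ku\big)
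=\sum_j\E\,\nabla^2u[\Xi_{\cdot j},\partial_jh].
\end{equation}
The fields $\Xi_{\cdot j}$ and $\partial_jh$ have degree at most $r-1$. By (A2), $\E\|\Xi\|_F^2\le4r\E|w|^2$ and $\sum_j\E|\partial_jh|^2\le r\E|h|^2$. The identity $\E|h|^2=\sum_{i,j}\E\,\Xi_{ij}\partial_jh_i$ then gives $\E|h|^2\le r\E\|\Xi\|_F^2$. Apply to \eqref{ibp} the Cauchy--Schwarz inequality for the form $\nabla^2u$, then \eqref{comp}, and then the induction hypothesis for each component. This yields
\[
\E\,\nabla^2u[h,h]=O\Big(\E\|\Xi\|_F^2+\sum_j\E|\partial_jh|^2\Big)=O(\E|w|^2).
\]
Finally, the left sides of \eqref{block} for the $2K$ vertices $a$ add up to $w^\top Lw$.
\end{proof}

\begin{lemma}\label{mom}
At a regular state the following hold for all $v\in\R^m$.
\begin{enumerate}[(a)]
\item $\|L\|\lesssim1$, $\|G\|\lesssim1$ and $\|\Sigma\|\lesssim1$.
\item $\|\Delta(v)\|\lesssim|v|$ and $\lambda\|\Delta(v)\|_F^2=O(|v|^2)$.
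\item $\tr Y\lesssim m$, $\tr V\lesssim m$ and $|\gamma|\lesssim\sqrt m$.
\item $\tr Y\Delta(v)^2\lesssim|v|^2$ and $|v|^2\lesssim\tr W\Delta(v)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The columns of $L^q$ have degree at most $q(2q-2)<K$. Applying Lemma \ref{key} to each and summing gives $\E\tr L^{2q+1}=O(\E\tr L^{2q})$. By H\"older's inequality,
\[
\E\tr L^{2q}\le m^{1/(2q+1)}\big(\E\tr L^{2q+1}\big)^{2q/(2q+1)}.
\]
Hence $\E\tr L^{2q+1}=O(m)$. Also $\E\tr G^{2q}\le\tr H\le2m$. So $\E\|L\|$ and $\E\|G\|$ are $O(\Lambda)$, and (A1) bounds all their moments. For $\Sigma$ use $\E G^2=2K\,I\otimes\Sigma$.

(b) The Cauchy--Schwarz inequality gives $\Delta(v)^2\preceq|v|^2\Sigma$. Furthermore, $\lambda\|\Delta(v)\|_F^2\le v^\top(\E L)v$.

(c), (d) For real $x$ we have $x^{2q-2}\le\Lambda^2x^{2q}+\Lambda^{2-2q}\le\Lambda^2x^{2q}+\lambda$. Hence
\[
\tr_0V\preceq O(\Lambda^2)\,Y,\qquad Y\preceq O(1+\|G\|^2)\tr_0V .
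\]
With (a) and \eqref{comp} this proves (d). As $\tr W=\tr H+4\lambda N\lesssim m$, fact (A1) bounds $\tr Y$, and hence $\tr V$. Lastly, $(\gamma^\top v)^2\le\tr W\cdot\tr W\Delta(v)^2$.
\end{proof}

\subsection{Higher derivatives}
For a matrix $X$ of the same order as $G$ put
\[
[X]=\|X\|+\|V^{1/2}X\|_F+\|XV^{1/2}\|_F .
\]

\begin{lemma}\label{word}
At a regular state there is a random variable $\xi=\xi(g)\lesssim1$ such that the following hold for every $g$.
\begin{enumerate}[(a)]
\item $[\Delta(v)]\le\xi|v|$ for all $v$, and $[G(h)]\le\xi|h|$ for all $h$. Every orthogonal matrix $X$ satisfies $[X]\le\xi\sqrt m$.
\item Let $j\in\{2,3\}$, and let $a_1,\ldots,a_j$ be nonnegative integers with sum $a$. If $2q-3\le a\le2q$, then for all $X_1,\ldots,X_j$,
\[
|\tr G^{a_1}X_1\cdots G^{a_j}X_j|\le\xi\,[X_1]\cdots[X_j].
\]
If $a\le2$, the same bound holds for $\lambda$ times this trace.
\end{enumerate}
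\end{lemma}
\begin{proof}
(a) We have $[\Delta(v)]\le(\|\Sigma\|^{1/2}+2\|L\|^{1/2})|v|$ and $[G(h)]\le\sum_e[\Delta(h_e)]$. For orthogonal $X$ we have $[X]=1+2(\tr V)^{1/2}$. Apply Lemma \ref{mom}.

(b) Put $x_i=2^i/\Lambda$. Let $P_0$ be the spectral projection of $G$ for $|x|\le x_0$, and let $P_i$ be the one for $x_{i-1}<|x|\le x_i$. Only $O(\log(2+\Lambda\|G\|))$ of them are nonzero. Insert $\sum_iP_i$ next to each of the $j$ powers of $G$, and expand.

Consider one term, and let $i$ be its largest index. By cyclicity we may assume that $P_i$ stands between $X_j$ and $X_1$. The absolute value of the term is at most
\[
x_i^a\,\|P_iX_1\|_F\,\|X_jP_i\|_F\prod_{1<l<j}\|X_l\| .
\]
If $2q-3\le a\le2q$, then $x_i^aP_i\preceq O(\Lambda+\|G\|^2)V$. For $i=0$ this holds because $\Lambda^{3-2q}\le\lambda$, and for $i\ge1$ because $-1\le a-(2q-2)\le2$. If $a\le2$, then $\lambda x_i^aP_i\preceq O(1+\|G\|^2)V$. Summing the terms proves (b).
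\end{proof}

For $v\in\R^m$ and symmetric $D$ define the quadratic form
\[
Q(v,D)=\frac{d^2}{d\tau^2}F(\tau v,e^{\tau D}-I)\Big|_{\tau=0}
=\nabla^2F(0)[(v,D),(v,D)]+\tr HD^2 .
\]

\begin{proposition}\label{deriv}
At a regular state the following hold.
\begin{enumerate}[(a)]
\item The multilinear forms $\nabla^2F(0)$ and $\nabla^3F(0)$ have norms $\lesssim1$.
\item $|v|^2+\|D\|_F^2\lesssim Q(v,D)\lesssim|v|^2+\|D\|_F^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $j\in\{2,3\}$. By \eqref{F}, the $j$-th derivative of $F$ at $0$ along $(v,D)$ is the expectation of a sum of $O(1)$ traces of the kind in Lemma \ref{word}(b), with coefficients $O(1)$. Each $X_l$ is $\Delta(v)$ or $G(Dg)$. Since $|Dg|\lesssim\|D\|_F$, Lemma \ref{word} and polarization prove (a).

(b) The upper bound follows from (a). Write $\Delta=\Delta(v)$, and let
\[
\psi(\tau)=\E\tr\phi\big(e^{\tau\Delta}G(e^{\tau D}g)\big).
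\]
We claim that $\psi$ is convex. The upper right block of $G$ is $\Phi(z)=(\Delta(z_{aa'}))_{a\le K<a'}$. Here the $z_{aa'}\in\C^m$ are independent Gaussian vectors with a unitarily invariant law, and $\Delta(\cdot)$ is extended complex linearly. We have
\[
\tr\phi(G)=2\tr(\Phi^*\Phi)^q+2\lambda\|\Phi\|_F^2 ,
\]
which is a convex and unitarily invariant function of $\Phi$. Evaluate this function at $e^{\tau\Delta/2}\Phi(e^{\tau D}z)e^{\tau\Delta/2}$ for $\tau\in\C$, and take the expectation. The argument is holomorphic in $\tau$, so the result is subharmonic. By the two invariances it equals $\psi(\operatorname{Re}\tau)$. This proves the claim.

The gradient of the right side of the first line of \eqref{F} with respect to $T$, at $T=I$ and $D=0$, is $W$. Moreover, $(I-\tau\Delta)^{-1}=e^{\tau\Delta}+\tau^2\Delta^2/2+O(\tau^3)$, and $\log\det e^{\tau\Delta}$ is linear in $\tau$. By Lemma \ref{mom}(d),
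\[
Q(v,D)=\psi''(0)+\tr W\Delta^2\gtrsim|v|^2 .
\]
In particular $Q\ge0$. As $u$ is convex, so is $F(0,\cdot)$. Therefore
\[
\tfrac12\|D\|_F^2\le\tr HD^2\le Q(0,D)\le2Q(v,D)+2Q(v,0)\lesssim Q(v,D).\qedhere
\]
\end{proof}

\section{The interior point method for approximating $\kappa(C,R)$}\label{sec:ipm}
\subsection{One step}
The \emph{residual} of a state and a parameter $t>0$ is
\[
\br=(r_1,r_2)=(\gamma-tB^\top b,\ H-I).
\]
Besides the Euclidean norm $|\br|$ we use
\[
\|\br\|_\infty=\max(|r_1|,\|r_2\|),\qquad\Psi(\br)=|r_1|^{2q}+\tr r_2^{2q}.
\]
Put
\[
\Theta=\Lambda^{c_0},\qquad\theta=\Theta^{-2},\qquad\eta=\Theta^{-7}.
\]
Here $c_0\ge3$ is an absolute constant that exceeds all exponents hidden in $\lesssim$ in Sections \ref{sec:gauss} and \ref{sec:ipm}. None of these exponents depends on $c_0$. We take $q>7c_0$. The triple $(y,B,t)$ is \emph{centered} if $\Psi(\br)\le\theta^{2q}$. Then $\|\br\|_\infty\le\theta$, so the state is regular.

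Let $\hat\br$ be an estimate of $\br$ with a symmetric second component. One step of the method is
\begin{equation}\label{step}
\begin{aligned}
&\bs=(v,D)=-\eta\,\nabla\Psi(\hat\br)/|\nabla\Psi(\hat\br)|,\\
&(y',B',t')=\big(y+Bv,\ B(I+D),\ (1+\eta^2/\sqrt m)\,t\big),
\end{aligned}
\end{equation}
with $\bs=0$ if $\hat\br=0$. No Newton system is solved. The factor $B$ serves as the preconditioner.

\begin{lemma}\label{steplem}
Let $(y,B,t)$ be centered.
\begin{enumerate}[(a)]
\item The states $(y+\tau Bv,B(I+\tau D))$, $0\le\tau\le1$, are regular.
\item If $\|\hat\br-\br\|_\infty\le\eta$, then $(y',B',t')$ is centered.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{mom}(b), $\|\Delta(v)\|\le1/10$, so these pairs are states. The local function of the state with parameter $\tau$ is $F(\tau\bs+(I+\tau D)\,\cdot\,)$, where $I+\tau D$ multiplies both components from the left. Hence
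\begin{equation}\label{transport}
(\gamma_\tau,H_\tau)=(I+\tau D)\nabla F(\tau\bs).
\end{equation}
As long as the states are regular, Proposition \ref{deriv}(a) shows that $\nabla^2F$ and $\nabla^3F$ have norms $\lesssim1$ at $\tau\bs$. Then $\|H_\tau-H\|\lesssim\eta$. Since $\|H-I\|\le\theta$, continuity proves (a).

(b) Denote also by $Q$ the self-adjoint operator of the form $Q$. By Proposition \ref{deriv}(b), its spectrum lies in $[\Theta^{-1},\Theta]$. Expand \eqref{transport} at $\tau=1$, and use $|tB^\top b|\le|\gamma|+1\lesssim\sqrt m$. Up to an error of Euclidean norm $\lesssim\eta^2$, the new residual is
\[
\br'=\br+\nabla^2F(0)\bs+(Dr_1,DH).
\]
Both $H$ and $H_1$ are symmetric, so we may symmetrize the second component. This gives
\begin{equation}\label{lin}
|\br'-\br-Q\bs|\le\theta\eta+\Theta\eta^2,\qquad|\br'-\br|\le2\Theta\eta .
\end{equation}

The function $\Psi^{1/(2q)}$ is a norm that is dominated by $|\cdot|$. So if $\Psi(\br)\le(\theta/2)^{2q}$, then (b) follows from \eqref{lin}. Otherwise $a:=\|\br\|_\infty\ge\theta/\Lambda$, and we show that $\Psi$ decreases.

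We have $\nabla\Psi(\br)=2q\,(|r_1|^{2q-2}r_1,\ r_2^{2q-1})$. Its norm is $2q\varrho^{2q-1}$, where
\[
\varrho=\big(|r_1|^{4q-2}+\tr r_2^{4q-2}\big)^{1/(4q-2)}\ge a .
\]
The Schatten $(4q-2)$-norm of $\hat r_2-r_2$ is at most $\Lambda\eta\le\varrho$. By H\"older's inequality for Schatten norms,
\[
|\nabla\Psi(\hat\br)-\nabla\Psi(\br)|=O(\Lambda\eta\varrho^{2q-2})
=O(\Lambda^2\Theta^{-5})\,|\nabla\Psi(\br)| .
\]
Thus the unit vector $\bu$ along $\nabla\Psi(\br)$ satisfies $|\bs+\eta\bu|\le\eta\Theta^{-4}$. By \eqref{lin},
\[
\langle\bu,\br'-\br\rangle\le-\eta\Theta^{-1}+\eta\Theta^{-3}+\theta\eta+\Theta\eta^2\le-\frac{\eta}{2\Theta}.
\]
Since $|\br'-\br|\le a$, the terms of order at least two in the expansion of $\Psi(\br')$ at $\br$ add up to $O(a^{2q-2}|\br'-\br|^2)$. Using $|\nabla\Psi(\br)|\ge a^{2q-1}$, we conclude that
\[
\Psi(\br')-\Psi(\br)\le\eta\,|\nabla\Psi(\br)|\Big(-\frac1{2\Theta}+O(\Lambda\Theta^{-3})\Big)<0.\qedhere
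\]
\end{proof}

\subsection{The first and the last point}
\begin{lemma}\label{ends}
\begin{enumerate}[(a)]
\item Let $\sigma=(32K^2\lambda N)^{-1/2}$. The triple $(0,\sigma I,1/N)$ is centered, and at this triple $|\gamma|=O(N^{-7})$.
\item If $(y,B,t)$ is centered, then $\opt-b^\top y\le N^2/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take the frame $U=S_0^{-1/2}$, which is $I+O(N^{-10})$ in norm. By \eqref{Aprop}, $\|\E G^2\|\le\Lambda^{-12}$, so (A4) gives $\E\|G\|\le\Lambda^{-5}$. By (A1), $\E\|G\|^{2q-2}$ and $\E\|G\|^{2q}$ are $O(N^{-9})$. Hence the term $x^{2q}$ of $\phi$ contributes $O(N^{-7})$ to $|\gamma|$ and to $\|H\|$.

The remaining part of $v^\top Hv$ is $8K^2\lambda\tr\Delta(v)^2$, and the remaining part of $W$ is $\lambda I+8K^2\lambda\Sigma$. Suppose that $U$ is replaced by $I$. By \eqref{Aprop}, the first expression becomes $|v|^2$, and the second becomes a scalar matrix, which $\Delta^*$ maps to $0$. The replacement changes $\gamma$ and $H$ by $O(N^{-7})$. Finally, $|tB^\top b|\le\sigma\sqrt m/N\le1/N$. Thus $\Psi(\br)^{1/(2q)}\le2/N\le\theta$.

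(b) Write an optimal point as $y+Bv$. Put $X=I-\Delta(v)\succeq0$ and $a=\tr WX\ge0$. Since $(I-X)^2\preceq I+\|X\|X$, Lemma \ref{mom} gives
\[
|v|^2\lesssim\tr W(I-X)^2\lesssim m+(1+|v|)a .
\]
Hence $|v|\lesssim m+a$, and so $\theta|v|\le m+a$. Therefore
\[
t\,b^\top Bv=\gamma^\top v-r_1^\top v\le\tr W-a+\theta|v|\le\tr W+m\le N^2.\qedhere
\]
\end{proof}

\section{Arithmetic complexity of the method}\label{sec:cost}
It remains to supply the estimates $\hat\br$. We do this with $\lesssim m$ matrix-vector products per step. In Subsections \ref{sub:H} and \ref{sub:gamma} we assume that a frame can be applied to vectors exactly.

\subsection{Estimating $H$}\label{sub:H}
Let $z,z'$ be real standard Gaussian vectors, independent of each other and of $g$. For $e\in\cE$ and $0\le a\le q-1$, define $\bp_{e,a},\bp_e\in\C^m$ by
\[
v^\top\bp_{e,a}=z^\top G^aX_vG^{q-1-a}z',\qquad
v^\top\bp_e=\sqrt\lambda\,z^\top X_vz',\qquad X_v=J_e\otimes\Delta(v).
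\]
Let $\bp$ be the vector of length $O(m)$ formed by the real and imaginary parts of all these vectors.

\begin{lemma}\label{Hest}
At a regular state, $s\lesssim m$ independent copies of $\bp$ give a symmetric matrix $\hat H$ with $\|\hat H-H\|\le\eta/2$ outside a rare event.
\end{lemma}
\begin{proof}
Averaging over $z$ and $z'$ gives
\[
\E_{z,z'}\,(v^\top\bp_{e,a})\overline{(v^\top\bp_{e,a'})}
=\tr G^{a+a'}X_vG^{2q-2-a-a'}X_v ,
\]
and $\E_{z,z'}|v^\top\bp_e|^2=\lambda\tr X_v^2$. By \eqref{grad} and \eqref{hess}, $H$ is a fixed linear combination of $O(1)$ blocks of $\E\bp\bp^\top$. Let $\hat H$ be the symmetric part of the same combination of blocks of the empirical second moment.

For $a=a'$ the trace above is at most $\tr G^{2q-2}X_v^2\le v^\top Lv$, by the weighted arithmetic-geometric mean inequality in an eigenbasis of $G$. Also $\lambda\tr X_v^2\le v^\top Lv$. So $\|\E\bp\bp^\top\|=O(1)$ and $\E|\bp|^2=O(m)$. By (A1), the event $|\bp|^2>\Lambda m$ is rare, and replacing $\bp$ by $0$ on it changes $\E\bp\bp^\top$ negligibly. Apply (A4) to the truncated vector with $s=\lceil\Lambda^2m/\eta^2\rceil$.
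\end{proof}

\subsection{Tracking $\gamma$}\label{sub:gamma}
Let $k=\lceil\Lambda\sqrt m\rceil$. Let $\Omega$ and $\Omega'$ be independent standard Gaussian matrices with $4N$ rows, and with $2k$ and $k$ columns respectively. For a real symmetric matrix $X$ of order $4N$, let $P$ be the orthogonal projection onto the range of $X\Omega$, and put
\[
\Est(X)=\Delta^*\big(PX+k^{-1}\Omega'\Omega'^\top(I-P)X\big).
\]
The argument of $\Delta^*$ is a sum of $O(k)$ matrices of rank one. They are found from $O(k)$ products of $X$ with vectors.

\begin{lemma}\label{gest}
Let $\bs=(v,D)$ be a step \eqref{step} from a centered triple. Put $\alpha=\Est(Y)$ and $\beta=\Est(Y_{v,D}-Y)$, where $Y_{v,D}$ and $Y$ use the same $g$.
\begin{enumerate}[(a)]
\item $\E\alpha=\gamma$, and $|D_1(\alpha-\gamma)|\lesssim\|D_1\|_F$ for every fixed matrix $D_1$.
\item $\E\beta=\nabla_vF(v,D)-\gamma$, and $|\beta|\lesssim1$.
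\end{enumerate}
\end{lemma}
\begin{proof}
First fix $X$. Given $P$, the vector $\Est(X)$ has mean $\Delta^*(X)$, which proves both formulas for the means. For $w\in\R^m$, the conditional variance of $w^\top\Est(X)$ is at most
\begin{equation}\label{var}
\tfrac2k\,\|(I-P)X\Delta(w)\|_F^2 .
\end{equation}
By (A5), $\|(I-P)X\|\lesssim\|X\|_1/k$. Here we use the trivial bound $\|X\|$ on the exceptional event, which is rare. The sum of \eqref{var} over an orthonormal basis is at most $\frac2k\|\Sigma\|\,\|(I-P)X\|\,\|X\|_1$. If $X\succeq0$, then \eqref{var} is at most $\frac2k\|(I-P)X\|\tr X\Delta(w)^2$. By (A1) we obtain
\begin{align}
&|\Est(X)-\Delta^*(X)|\lesssim\|X\|_1/\sqrt m,\label{est1}\\
&|w^\top(\Est(X)-\Delta^*(X))|^2\lesssim m^{-1}\tr X\cdot\tr X\Delta(w)^2
\quad\text{if }X\succeq0.\label{est2}
\end{align}

(a) By \eqref{est2} and Lemma \ref{mom}, $|w^\top(\alpha-\Delta^*(Y))|\lesssim|w|$. Next, differentiate $w^\top\Delta^*(Y)$ with respect to $g$ in a direction $h$. The result is a sum of traces as in Lemma \ref{word}(b), with the two factors $G(h)$ and $\Delta(w)$. So the gradient has norm $\lesssim|w|$. By (A2) and (A1), $|w^\top(\Delta^*(Y)-\gamma)|\lesssim|w|$. Let $w$ run over the rows of $D_1$, and add the squares.

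(b) Let $\dot Y$ be the derivative of $Y_{\tau\bs}$ at $\tau=0$. For a real matrix $X$, the number $\tr\dot YX$ is the real part of a sum of traces as in Lemma \ref{word}(b). One factor is $X$, and the other is $\Delta(v)$ or $G(Dg)$. Take the supremum first over orthogonal $X$, and then over $X=\Delta(w)$ with $|w|=1$. Lemma \ref{word} gives
\[
\|\dot Y\|_1\lesssim\sqrt m,\qquad|\Delta^*(\dot Y)|\lesssim1 .
\]
The same bounds hold at each $\tau\in[0,1]$. Indeed, the intermediate state is regular by Lemma \ref{steplem}(a), so the argument applies to it in the frame $U(I-\tau\Delta(v))^{-1/2}$. Passing back to the original frame and coordinates involves only $(I-\tau\Delta(v))^{\pm1/2}$ and $(I+\tau D)^{\pm1}$, whose norms are at most $2$. Integrate over $\tau$, and apply \eqref{est1} to $X=Y_{v,D}-Y$.
\end{proof}

We start with $\hat\gamma=0$. Once a step $\bs$ has been chosen, we form the averages $\bar\alpha$ and $\bar\beta$ of $s'$ fresh independent copies of $\alpha$ and $\beta$, and put
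\begin{equation}\label{rec}
\hat\gamma'=(1-m^{-1/2})\hat\gamma+(m^{-1/2}I+D)\bar\alpha+(I+D)\bar\beta .
\end{equation}

\begin{lemma}\label{track}
There is a choice $s'\lesssim\sqrt m$ such that, uniformly in $j$, the following event is rare: the first $j$ steps start from centered triples, and $|\hat\gamma-\gamma|>\eta/2$ after step $j$.
\end{lemma}
\begin{proof}
By \eqref{transport}, the exact gradients satisfy \eqref{rec} with $\E\alpha$ and $\E\beta$ in place of $\bar\alpha$ and $\bar\beta$. So step $i$ multiplies the error $\hat\gamma-\gamma$ by $1-m^{-1/2}$ and adds a vector $\nu_i$ whose conditional mean is zero. Since $\|m^{-1/2}I+D\|_F\le2$, Lemma \ref{gest} and (A3) give $|\nu_i|\lesssim1/\sqrt{s'}$. Redefine $\nu_i$ as $0$ from the first triple that is not centered onwards. By (A3),
\[
\Big|\sum_{i\le j}(1-m^{-1/2})^{j-i}\nu_i\Big|\lesssim\big(\sqrt m/s'\big)^{1/2}.
\]
Take $s'=\lceil\Lambda^c\sqrt m\rceil$ with a large absolute $c$. Then each $L^p$ norm of the left side is $O_p(\eta/\Lambda)$. The initial error is $O(N^{-7})$ by Lemma \ref{ends}(a). Markov's inequality completes the proof.
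\end{proof}

\subsection{Maintaining a frame}
Put $\mu(k)=N^{\omega(\log_Nk)}$. Up to $\lesssim$, this is the cost of multiplying a matrix of order $4N$ by $k$ vectors.

\begin{lemma}\label{frame}
Along steps from centered triples one can maintain an explicit matrix $U_0$ such that $Z=U_0^\top S(y)U_0$ satisfies $\|Z-I\|\le1/4$. The failure of an update is a rare event. The amortized cost per step is $\lesssim\mu(4N/m)+N^\omega/\sqrt m$.
\end{lemma}
\begin{proof}
Let $\ell_*=\lceil\log_4m\rceil$ and $\epsilon=1/(4\ell_*+4)$. For $0\le\ell\le\ell_*$ put
\[
a_\ell=\tfrac14-\ell\epsilon,\qquad k_\ell=\lceil\Lambda4^{\ell+1}N/m\rceil,\qquad
\chi_\ell(Z)=\Big(\sum_i(|z_i-1|-a_\ell)_+^2\Big)^{1/2},
\]
where the $z_i$ are the eigenvalues of $Z$. By the Hoffman--Wielandt inequality, $\chi_\ell$ is $1$-Lipschitz in the Frobenius norm. Start with $U_0=I$, so that all $\chi_\ell$ vanish.

The \emph{level} of step $j$ is the largest $\ell\le\ell_*$ such that $2^\ell$ divides $j$. After a step of level $\ell$ we update $U_0$. We show by induction that the update makes $\|Z-I\|\le a_\ell$, and that it increases each $\chi_{\ell'}$ at most negligibly.

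In the frame $U_0Z^{-1/2}$, a step subtracts $Z^{1/2}\Delta(v)Z^{1/2}$ from $Z$. By Lemma \ref{mom}(b), this matrix has spectral norm at most $1/4$ and Frobenius norm at most $\sqrt{N/m}$. So $\|Z-I\|\le1/2$ before the update. If $\ell<\ell_*$, then $2^{\ell+1}$ divides $j-2^\ell$, and $\chi_{\ell+1}$ vanished at that time. Hence now $\chi_{\ell+1}(Z)\le2^{\ell+1}\sqrt{N/m}$. It follows that at most $k_\ell$ eigenvalues satisfy
\[
|z_i-1|>a_{\ell+1}+\epsilon/3=a_\ell-2\epsilon/3 .
\]

Let $\pi(z)$ be the probability that the mean of $\lceil\Lambda\rceil$ independent Bernoulli variables with parameter $(z-1)^2$ exceeds $(a_\ell-\epsilon/2)^2$. This is a polynomial of degree $O(\Lambda)$ that maps $[\frac12,\frac32]$ into $[0,1]$. By Hoeffding's inequality, $\pi(z)$ is negligible if $|z-1|\le a_\ell-2\epsilon/3$, and $1-\pi(z)$ is negligible if $a_\ell-\epsilon/3\le|z-1|\le1/2$. Put
\[
X=\pi(Z)(Z^{-1/2}-I),
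\]
where the binomial series of $Z^{-1/2}$ is cut after $\lceil\Lambda\rceil$ terms. If $k_\ell>2N$, which includes the case $\ell=\ell_*$, let $P=I$. Otherwise let $P$ be the projection in (A5) with $k=k_\ell$. In the second case all but $k_\ell$ singular values of $X$ are negligible. So in both cases $\|PX-X\|$ is negligible outside a rare event.

Replace $U_0$ by $U_0(I+PX)$. Up to a negligible error, an eigenvalue $z$ of $Z$ becomes
\[
\big((1-\pi(z))\sqrt z+\pi(z)\big)^2 .
\]
This number lies between $z$ and $1$. It is negligibly far from $1$ if $|z-1|\ge a_\ell-\epsilon/3$. This completes the induction.

The matrix $Z$ is applied through its three factors, so the update costs $\lesssim\mu(4^{\ell+1}N/m)$. At most a fraction $2^{-\ell}$ of the steps have level $\ell$. As $\omega(\cdot)$ is convex, so is the logarithm of $2^{-\ell}\mu(4^{\ell+1}N/m)$ as a function of $\ell$. Its maximum is therefore attained at $\ell=0$ or $\ell=\ell_*$, which gives the stated cost.
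\end{proof}

\subsection{Proof of Theorem \ref{main}}
For bounded $n$, apply the short step method \cite[Theorem 2.4.1]{Ren} with the barrier $-\log\det S(y)$, starting at $y=0$. It reaches the precision $\delta/(2M)$ in $O(\log(2/\delta))$ operations, and Lemma \ref{box} applies. So let $n$ be large.

\emph{The algorithm.} Start at the triple of Lemma \ref{ends}(a), with $\hat\gamma=0$ and $U_0=I$. Repeat the following until $t\ge2MN^2/\delta$.
\begin{enumerate}[(1)]
\item Compute $\hat H$ as in Lemma \ref{Hest}.
\item Compute $\bs$ from $\hat\br=(\hat\gamma-tB^\top b,\ \hat H-I)$.
\item Update $\hat\gamma$ by \eqref{rec}, and $(y,B,t)$ by \eqref{step}.
\item Form $S(y)$, and update $U_0$ as in Lemma \ref{frame}.
\end{enumerate}
Return the matrices $X_i$ of Lemma \ref{box}(a). The number of steps is $\lesssim\sqrt m\log(2/\delta)$.

In (1) and (3) we use the frame $U=U_0Z^{-1/2}$. We apply $Z^{-1/2}$ and $T$ through their power series, cut after $\lceil\Lambda\rceil$ terms. The errors in these two matrices are $O(2^{-\Lambda})$. The quantities $\Delta^*$, $\bp$, $Y$ and $Y_{v,D}$ are polynomials of bounded degree in matrices whose norms are $\lesssim1$ and in Gaussian vectors. So their errors are negligible in every $L^p$. The perturbed $Y_{v,D}$ is still symmetric, and the perturbed $Y$ is still positive semidefinite. Hence \eqref{est1} and \eqref{est2} apply to the perturbed matrices. The moment bounds of Lemma \ref{gest} persist, and the means acquire a negligible bias. The recursion \eqref{rec} multiplies this bias by $O(\sqrt m)$. Thus Lemmas \ref{Hest} and \ref{track} hold with $\eta$ in place of $\eta/2$, provided that the sequence $\nu_i$ is also stopped when an update of $U_0$ fails.

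\emph{Correctness.} By Lemma \ref{steplem}, the triples stay centered until one of the rare events of Lemmas \ref{Hest}, \ref{track} and \ref{frame} occurs. If the last triple is centered, Lemmas \ref{ends}(b) and \ref{box} give the conclusion of the theorem. A union bound therefore settles every run with at most $N^{c_1}$ steps, for any fixed $c_1$.

Longer runs occur only for exponentially small $\delta$. By Wick's formula, $\gamma$ and $H$ can be evaluated exactly in $N^{c_1}$ operations for some integer $c_1=c_1(q)\ge4$. Split the run into blocks of $N^{c_1}$ steps. After each full block, test whether $S(y)\succ0$ and the triple is centered. If so, continue with $\hat\gamma=\gamma$, with an exact frame $U_0$ from a Cholesky factorization, and with the step counter reset. If not, repeat the block. Abort if the number of repetitions exceeds the number of blocks. This changes the cost by a constant factor. The failure of a block is rare, so by Markov's inequality an abort is rare too.

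\emph{Cost.} Items (1) and (3) use $O(s+s'k)\lesssim m$ vectors. Each is multiplied $\lesssim1$ times by one of the matrices $U_0$, $U_0^\top$, $S(y)$, or by some $A(h)$. The first three matrices are common to all samples. We process the samples in parallel, so these products cost $\lesssim\mu(m)$ in total. The same bound covers the products with $B$, $B^\top$ and $D$, the empirical second moment of $\bp$, and item (2).

The matrices $A(h)$ differ from sample to sample, and here we use the tensor structure. Applying $A(h)$ to a vector amounts to $O(1)$ products of an $n\times n$ matrix and an $n\times N/n$ matrix. The vector $(x^\top A_lx')_{l=1}^m$, which is needed for $\Delta^*$ and $\bp$, is read from $O(1)$ marginals of matrices of rank one. Each marginal is a product of an $n\times N/n$ matrix and an $N/n\times n$ matrix. Both operations cost $\lesssim Nn^{\omega-2}$, and they are performed $\lesssim m$ times. Each of the $O(s')$ projections $P$ is found and applied in $\lesssim Nk^{\omega-1}$ operations. The total is $\lesssim Nn^\omega$. This is at most $N^2$ if $d\ge3$, and at most $N^\omega$ if $d=2$. In both cases it is $\lesssim\mu(m)$.

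Forming $S(y)$ costs $O(N^2)$. With Lemma \ref{frame}, the whole run costs
\[
\lesssim\big(N^\omega+\sqrt m\,\mu(m)+\sqrt m\,\mu(4N/m)\big)\log(2/\delta)
=O\big(n^{e(d)}\log(2/\delta)\big).
\]
The factor hidden in $\lesssim$ is $O(n^{cd/q})$ with $c$ absolute. Choose $q>2cd/\zeta$.\qed

\subsection{Comparison with the eigenvalue problem}
\begin{proposition}\label{eig}
Let $C_0\in\rH_N$, and extend it by zero to a matrix $C$ on $(\C^n\oplus\C)^{\otimes d}$. Let $\rho_i=\frac1{dn}I_n\oplus(1-\frac1d)$ for all $i$. Then $\kappa(C,R)\le\lambda_{\min}(C_0)/(dn)$. If $C_0\succeq0$, then $\kappa(C,R)\ge0$.
\end{proposition}
\begin{proof}
The second claim is clear. Let $x$ be a unit eigenvector for $\lambda_{\min}(C_0)$, and let $\sigma_i\preceq I_n$ be the marginals of $xx^*$. Let $P$ be the projection onto the summand $\C$. The matrix
\[
\frac1{dn}\Big(xx^*+\sum_{i=1}^dP^{\otimes(i-1)}\otimes(I_n-\sigma_i)\otimes P^{\otimes(d-i)}\Big)
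\]
is positive semidefinite and has trace at most $1$. Add the multiple of $P^{\otimes d}$ that makes the trace $1$. The result is a coupling of $R$ with cost $\lambda_{\min}(C_0)/(dn)$.
\end{proof}

Let $\|C_0\|\le1$. Apply the proposition to the matrices $C_0-\tau I$, and bisect on $\tau$. Then $O(\log(2/\delta))$ transport values, each within $\delta/(8dn)$, determine $\lambda_{\min}(C_0)$ within $\delta$. So an exponent below $9d/4$ for \eqref{qot} would give an exponent below $9/4$ for the least eigenvalue.

\appendix
\section{Probabilistic tools}\label{sec:prob}
Here $g$ is a standard Gaussian vector of any length.
\begin{enumerate}
\item[(A1)] If $P$ is a polynomial of degree at most $r$ with values in a normed space, then $(\E\|P(g)\|^p)^{1/p}\le c_{r,p}\,\E\|P(g)\|$. The constant depends only on $r$ and $p$ \cite[Section 3.2]{LT}.
\item[(A2)] The adjoint of $\partial_j$ for the Gaussian measure is $\partial_j^*=g_j-\partial_j$. The operator $\sum_j\partial_j^*\partial_j$ multiplies a Hermite polynomial of total degree $r$ by $r$. Consequently, $\operatorname{Var}P\le\E|\nabla P|^2\le r\,\E P^2$ for every real polynomial $P$ of degree at most $r$.
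\item[(A3)] Martingale differences $\nu_i$ in a Euclidean space satisfy $\|\sum_i\nu_i\|_{L^p}^2\le c_p\sum_i\|\nu_i\|_{L^p}^2$ for $p\ge2$, with $c_p$ independent of the dimension \cite{Pin}.
\item[(A4)] For Hermitian matrices $X_i$ of order $l$,
\[
\E\Big\|\sum_ig_iX_i\Big\|\le\Big(2\log(2l)\,\Big\|\sum_iX_i^2\Big\|\Big)^{1/2}.
\]
Let $\bp_1,\ldots,\bp_s$ be independent copies of $\bp\in\R^l$, where $|\bp|^2\le a$ and $\|\E\bp\bp^\top\|\le c$. Then $\|s^{-1}\sum_i\bp_i\bp_i^\top-\E\bp\bp^\top\|\le\epsilon$, except with probability at most $2l\exp\big(-s\epsilon^2/(2a(c+\epsilon))\big)$. See \cite[Chapters 4 and 6]{Tro}.
\item[(A5)] Let $X$ be a real matrix of order $l$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $4\le k\le l/2$. Let $P$ be the orthogonal projection onto the range of $X\Omega$, where $\Omega$ is a standard Gaussian $l\times2k$ matrix. With probability at least $1-ce^{-k/2}$,
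\[
\|(I-P)X\|\le c\Big(\sigma_{k+1}+\Big(\frac1k\sum_{j>k}\sigma_j^2\Big)^{1/2}\Big)\le\frac{2c\|X\|_1}k ,
\]
where $c$ is absolute. This is \cite[Theorem 10.8]{HMT} with $p=k$, $t=2$ and $u=\sqrt k$.
\end{enumerate}

\section{Counting operations}\label{sec:ops}
As in \cite{SZb}, a real arithmetic operation, a comparison, a square root and a standard Gaussian sample each cost one unit. We make no claim about bit complexity, and the constants grow quickly as $\zeta\to0$.

The function $\omega(a)$ is nondecreasing, convex and $1$-Lipschitz, and the exponent of a product does not change when its three dimensions are permuted \cite{LR}. Round $a$ up to a multiple of $1/q$. Then finitely many algorithms perform all products with dimensions $O(N)$, $O(N)$ and $k$, for $1\le k\le N^2$, in $\lesssim\mu(k)$ operations. Also $\mu(\Lambda^ck)\le\Lambda^c\mu(k)$.

A projection onto the span of $k$ vectors in $\R^{4N}$ is stored as $X(X^\top X)^{-1}X^\top$, where $X$ consists of a maximal independent subset of the vectors. The subset and the inverse are found from the Gram matrix in $\lesssim k^\omega$ operations \cite{IMH}.

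\end{document}
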